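# WORST-CASE RATES OF PROJECTED GRADIENT AND MODULUS TWO-STAGE METHODS FOR NONNEGATIVE CONSTRAINED LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage methods for nonnegative constrained least squares (NNLS) problems predict the active set by an iteration and then minimize over the free variables. Zheng, Hayami and Yin observed that modulus steps predict better than projected gradient steps. We prove a quadratic worst-case separation for matrices of full column rank, in terms of the condition number $\kappa$ of the normal equations. With projected gradient steps, under the step rule and stopping tests of those authors, an error reduction by $\varepsilon$ can require order $\kappa\log(1/\varepsilon)$ outer iterations in high dimension, although every reduced problem is solved exactly. With modulus steps, the optimal scalar parameter, a restart based on the gradient and a suitable stage length, $O(\sqrt\kappa\log(\kappa/\varepsilon))$ unconstrained solves suffice. If each second stage also ends at a minimizer over its free variables, this method terminates within $n+1$ outer iterations for $n$ unknowns. For these restarts, the stage length beyond which convergence is guaranteed is $\frac14\sqrt\kappa\ln\kappa+O(\sqrt\kappa)$.

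**Key words.** nonnegative least squares, modulus method, projected gradient method, active set method, lower bounds, finite termination

**AMS subject classifications.** 65F10, 65F20, 90C20, 90C60

## 1. Introduction.

Let $A\in\mathbf R^{m\times n}$ have full column rank, let $b\in\mathbf R^m$, and consider the NNLS problem

$$\min_{x\in\mathbf R^n}\ l(x)\equiv\tfrac12\|Ax-b\|_2^2\quad\text{subject to}\quad x\ge0. \tag{1.1}$$

We denote its solution by $x^*$, the error in the objective by $E(x)=l(x)-l(x^*)$, and the spectral condition number of $A^{\mathrm T}A$ by $\kappa$.

Once the zero components of $x^*$ are known, one unconstrained least squares solve gives the others. The GPCG method of Moré and Toraldo [6] therefore alternates projected gradient steps, which change the active set, with conjugate gradient (CG) steps on the free variables. It terminates finitely on nondegenerate problems. For a related method, Dostál and Schöberl [4] proved a convergence factor $1-c/\kappa$ and finite termination without nondegeneracy. Robinson, Feng, Nocedal and Pang [9] combined matrix splitting iterations with safeguarded subspace steps. Recently, Schmelzer and Stoll [10] studied an active set loop whose inner CG solves converge at a rate governed by $\sqrt\kappa$.

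Zheng, Hayami and Yin [14] replaced the first stage of GPCG by the modulus iteration (see Bai [1]), each step of which is a regularized least squares problem. In their experiments on ill-conditioned matrices this usually reduced the number of outer iterations. Their convergence theorem for the hybrid method assumes that the modulus iteration does not increase $l$, and gives no rate. This leads us to ask whether the modulus stage is provably better.

Comparing the rates of the two iterations in isolation does not answer the question. An exact second stage removes all ill-conditioning within a face, and might make up for the slowness of gradient steps. The lower bounds known to us leave this possibility open. The classical tridiagonal example, on which a gradient step frees only one variable, gives order $\sqrt\kappa\log(1/\varepsilon)$ steps; see Nesterov [7], and Shamir [11] for randomized matrix-vector algorithms. General oracle arguments cannot give more, because accelerated gradient methods attain this order [7]. Wolfe's method, which is closely related to that of Lawson and Hanson [5], has exponential examples due to De Loera, Haddock and Rademacher [2]; see also Disser and Mosis [3]. However, those methods free one variable at a time, whereas a projected gradient step frees every variable with a negative multiplier.

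In this paper we close the gap between $\sqrt\kappa$ and $\kappa$. Our main result, Theorem 4.1, shows that with projected gradient stages of bounded total step length, exact subspace minimization does not improve the order of the rate $1-c/\kappa$. The theorem also covers the step rule and stopping tests of [14]. A restarted modulus stage of suitable length attains the order $\sqrt\kappa$ instead. We determine the length needed for convergence, including its leading constant, and prove a termination bound independent of $b$.

Section 2 describes the methods. Section 3 analyzes the modulus stage, and Section 4 proves the lower bound for the projected gradient stage. Section 5 gives a small example of stagnation, and Section 6 contains final remarks.

## 2. Two-Stage Iterative Methods.

Arithmetic is exact throughout. Put $B=A^{\mathrm T}A$, $c=A^{\mathrm T}b$, $\lambda(x)=Bx-c$ and $\lambda^*=\lambda(x^*)$. Let $P(x)=\max(x,0)$ and $\mathcal F(x)=\{i:x_i>0\}$. A point $x\ge0$ is a *face minimizer* if $\lambda(x)$ vanishes on $\mathcal F(x)$.

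ALGORITHM 2.1. **Two-Stage Method**

1. *Choose $x^0\ge0$.*
2. *For $k=0,1,2,\ldots$*
3. **First Stage.** *From $x^k$, generate nonnegative vectors $u^1,u^2,\ldots$ and stop at one of them, $u$.*
4. **Second Stage.** *Find $x^{k+1}\ge0$ with $\mathcal F(x^{k+1})\subseteq\mathcal F(u)$ and $l(x^{k+1})\le l(u)$.*
5. *Endfor*

A *projected gradient stage* uses

$$u^0=x^k,\qquad u^{j+1}=P(u^j-\alpha_j\lambda(u^j)),\qquad\alpha_j>0. \tag{2.1}$$

In [14], the step length is found by backtracking from

$$\|\lambda(u^j)\|_2^2\,/\,\|A\lambda(u^j)\|_2^2. \tag{2.2}$$

A *modulus stage* uses

$$(\omega I+B)y^{j+1}=(\omega I-B)|y^j|+2c,\qquad u^j=P(y^j), \tag{2.3}$$

where $y$ is twice the variable $z$ of [14]. Its fixed point is $y^*=x^*-\lambda^*/\omega$. We always take for $\omega$ the geometric mean of the extreme eigenvalues of $B$, which is the optimal value in [14, Section 3.1].

Since $P$ is not injective, $x^k$ does not determine $y^0$. We use the restarts

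$$y^0=x^k-\omega^{-1}\max\big(\lambda(x^k),\theta\lambda(x^k)\big),\qquad0\le\theta\le1. \tag{2.4}$$

The choice $\theta=1$ is the formula in [14, Theorem 2.4(i)]. The choice $\theta=0$ gives $u^0=x^k$ at every face minimizer.

In [14], either kind of first stage stops as soon as

$$\mathcal F(u^j)=\mathcal F(u^{j-1}) \tag{2.5}$$

or, for $j\ge2$ and a tolerance $\eta_1$,

$$|l(u^{j-1})-l(u^j)|\le\eta_1\max_{1\le i<j}|l(u^{i-1})-l(u^i)|. \tag{2.6}$$

A *subspace step* from $u$ computes the minimizer $w$ of $l$ among all vectors vanishing outside $\mathcal F(u)$. It then moves to $u^+=P(u+\beta^i(w-u))$, where $i\ge0$ is the first integer such that

$$l(u^+)\le l(u)+\mu\,\lambda(u)^{\mathrm T}(u^+-u). \tag{2.7}$$

We assume $0<\beta<1$ and $0\le\mu\le1/4$; the value in [14] is $\mu=0.1$. By convexity, (2.7) implies $l(u^+)\le l(u)$.

The second stage is called *exact* if it consists of one or more subspace steps, or if it solves

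$$\min\{l(x):x\ge0,\ \mathcal F(x)\subseteq\mathcal F(u)\}. \tag{2.8}$$

Thus the second stage of [14] is exact when its CGLS iterations are run to completion.

## 3. Convergence Analysis of the Modulus Stage.

Scaling $A$ and $b$ by a common factor, we may assume $\omega=1$. The spectrum of $B$ then lies in $[1/s,s]$, where $s=\sqrt\kappa$, and (2.3) reads

$$y^{j+1}=c+T(|y^j|+c),\qquad T=(I+B)^{-1}(I-B). \tag{3.1}$$

As observed in [14], this map is a contraction with factor

$$\|T\|_2=\delta\equiv\frac{s-1}{s+1}\le e^{-2/s}.$$

**3.1. Rate of convergence.** The first stage decreases $\|y-y^*\|_2$, while the second decreases $E$, so we compare these two quantities. For $x\ge0$ and $e=x-x^*$ we have $E(x)=\frac12e^{\mathrm T}Be+x^{\mathrm T}\lambda^*$. Hence

$$\|e\|_2^2+\|Be\|_2^2\le2s\,e^{\mathrm T}Be\le4sE(x). \tag{3.2}$$

The map $\lambda\mapsto\max(\lambda,\theta\lambda)$ is nonexpansive and fixes $\lambda^*$. Therefore (2.4) and (3.2) give $\|y^0-y^*\|_2^2\le8sE(x^k)$.

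Conversely, if $x=P(y)$, then $e_i^2+2x_i\lambda_i^*\le(y_i-y_i^*)^2$ for every $i$. When $x_i\lambda_i^*=0$, this follows because $P$ is nonexpansive. Otherwise $e_i=x_i$ and $y_i-y_i^*=x_i+\lambda_i^*$. Summing over $i$ gives $E(P(y))\le\frac s2\|y-y^*\|_2^2$. Together with the contraction, these estimates prove the following.

THEOREM 3.1. *If every first stage of Algorithm 2.1 makes at least $p$ modulus steps from* (2.4), *then*

$$E(x^{k+1})\le4\kappa\,\delta^{2p}E(x^k).$$

*In particular, $x^k\to x^*$ if $p>\frac14\sqrt\kappa\ln(4\kappa)$. The factor is at most $1/(9\kappa)$ if*

$$p\ge\tfrac12\sqrt\kappa\ln(6\kappa). \tag{3.3}$$

Use the smallest stage length allowed by (3.3) and one subspace step per second stage. Then $E(x^k)\le\varepsilon E(x^0)$ is reached with $O(\sqrt\kappa\log(\kappa/\varepsilon))$ unconstrained solves, for $0<\varepsilon\le1/2$.

**3.2. Finite termination.** The next proof turns geometric convergence into permanent decisions about single variables. This idea is familiar from Radzik's analysis of Newton's method [8] and Ye's analysis of policy iteration [13].

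THEOREM 3.2. *In the setting of Theorem 3.1, assume* (3.3) *and suppose that every second stage ends at a face minimizer, as it does with* (2.8). *Then $x^{n+1}=x^*$ for all $b$ and $x^0$, including degenerate problems.*

*Proof.* For a face minimizer $x$, define

$$W(x)=\{i:x_i>0,\ \lambda_i^*>0\}\cup\{i:x_i=0,\ x_i^*>0\},\qquad\nu(x)=\sum_{i\in W(x)}(y_i^*)^2.$$

On the first part of $W(x)$ we have $|y_i^*|=|(Be)_i|$ and $x_i=e_i$. On the second we have $|y_i^*|=|e_i|$ and $\lambda_i(x)=(Be)_i$. Thus (3.2) gives $\nu(x)\le4sE(x)$. By complementarity, the Cauchy–Schwarz inequality and (3.2),

$$2E(x)=x^{\mathrm T}\lambda^*-\lambda(x)^{\mathrm T}x^*\le\sqrt{\nu(x)}\sqrt{4sE(x)},$$

so $E(x)\le s\nu(x)$. Theorem 3.1 now yields $\nu(x^{k+1})\le\frac49\nu(x^k)$ for $k\ge1$.

If $k\ge1$ and $x^k\ne x^*$, it follows that $\sum_{j>k}\nu(x^j)<\nu(x^k)$. Hence $W(x^k)$ contains an index that belongs to no later $W(x^j)$. These indices are distinct, so there are at most $n$ such $k$. Once $x^*$ is reached, the iterates remain there by Theorem 3.1. ■

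**3.3. Necessity of a long first stage.** The logarithm in Theorem 3.1 cannot be removed, even with an exact second stage.

THEOREM 3.3. *Let $p\ge1000$ and $(\sqrt\kappa-1)\delta^p\ge18$. There are a problem with $p$ unknowns and condition number $\kappa$, and a face minimizer $x^0\ne x^*$, such that every restart* (2.4) *gives*

$$\mathcal F(u^{p-1})=\mathcal F(u^p)=\mathcal F(x^0).$$

*With an exact second stage, Algorithm 2.1 therefore has $x^k=x^0$ for all $k$. This holds whether the modulus stage stops at step $p$ or applies* (2.5) *from step $p$ on.*

The proof is given in Appendix A. Since $\ln(1/\delta)=2/s+O(s^{-3})$, the hypothesis holds for $p$ up to $\frac14\sqrt\kappa\ln\kappa-O(\sqrt\kappa)$. This matches the sufficient length in Theorem 3.1.

## 4. A Lower Bound for the Projected Gradient Stage.

We now state the main result.

THEOREM 4.1. *There is an absolute constant $C$ with the following property. Let $\tau\ge4$, $\kappa\ge2C\tau$, and let $k_0$ be a positive integer. There is a nondegenerate NNLS problem with $O(k_0^2)$ unknowns and condition number $\kappa$ on which Algorithm 2.1, with $x^0=0$, a projected gradient first stage and an exact second stage, satisfies*

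$$E(x^k)\ge\frac15\Big(1-\frac{C\tau}{\kappa}\Big)^kE(x^0),\qquad0\le k\le k_0,$$

*in each of the following cases:*

(i) *the step lengths of every first stage sum to at most $\tau/\|A\|_2^2$;*

(ii) *the step lengths are at most* (2.2), *and the stopping tests are* (2.5) *and* (2.6);

(iii) *every first stage is one step of arbitrary length, and the second stage solves* (2.8).

The variables will be arranged in blocks. A block can move appreciably only when all its variables are free. Each time one block moves, it changes the multipliers in the later blocks so that the next block is freed completely and all the others only by half. Taking these halves from different columns of a Hadamard matrix keeps the coupling small in norm.

**4.1. Construction.** Let $\eta\le1/256$ be a positive absolute constant, small enough for the estimates below. Constants in $O(\cdot)$ are absolute and do not depend on $\eta$. Set

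$$C=\frac2{\eta^2},\qquad K=\frac\kappa{C\tau}\ge2,\qquad\gamma=1-\frac1K,\qquad\Lambda=\frac K\eta,\qquad N=2k_0+2.$$

Let $M$ be a power of two with $N\le M<2N$. The columns of the Sylvester–Hadamard matrix of order $M$ are orthogonal sign vectors and form a group under componentwise multiplication. Choose distinct columns $h_0,\ldots,h_{N-2}$ other than the all-ones vector $\mathbf 1$. Products of vectors below are componentwise.

For $a\in\mathbf R^m$ and a column $h$, write $\hat a(h)=h^{\mathrm T}a/M$ and $\bar a=\hat a(\mathbf 1)$. We work with block vectors $x=(x_1,\ldots,x_N)$, $x_t\in\mathbf R^M$, with the convention $x_0=0$ and the inner product

$$\langle x,x'\rangle=\sum_{t=1}^N\gamma^t\,x_t^{\mathrm T}x_t'/M.$$

Gradients, adjoints and $\|\cdot\|$ refer to this inner product. A positive diagonal change of variables makes it Euclidean and commutes with $P$, so the algorithm can be followed in these coordinates.

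Define

$$(\Pi x)_t=\bar x_t\mathbf 1,\qquad(Gx)_t=4\sum_{j=0}^{t-2}(\bar x_j-\bar x_{j+1})h_j,$$

$$H=\Pi+\Lambda(I-\Pi)-G-G^*,\qquad\varphi(x)=\tfrac12\langle x-\mathbf 1,H(x-\mathbf 1)\rangle.$$

Note that $G=(I-\Pi)G\Pi$. By orthogonality of the $h_j$,

$$\|Gx\|^2\le16K\sum_{j=0}^{N-2}\gamma^{j+2}(\bar x_j-\bar x_{j+1})^2\le64K\|\Pi x\|^2.$$

Consequently $2|\langle Gx,x\rangle|\le\frac12\|\Pi x\|^2+128K\|(I-\Pi)x\|^2$. Since $128K\le\Lambda/2$, we obtain

$$\tfrac12I\preceq H\preceq\tfrac32\Lambda I. \tag{4.1}$$

To control the signs of individual entries we use a second norm,

$$\|x\|_V=\sum_{t=1}^N\sum_h|\hat x_t(h)-\hat x_{t-1}(h)|,$$

where $h$ runs over all Hadamard columns. It satisfies

$$\|x\|_\infty\le\sum_h\max_t|\hat x_t(h)|\le\|x\|_V=\|\Pi x\|_V+\|(I-\Pi)x\|_V. \tag{4.2}$$

By the group property, the norm $\sum_h|\hat a(h)|$ is submultiplicative. The product rule for differences then gives $\|xx'\|_V\le2\|x\|_V\|x'\|_V$.

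The adjoint of $G$ is given by $(G^*x)_t=\rho_t\mathbf 1$, where

$$\rho_t=4\sum_{i\ge t+2}\gamma^{i-t}\hat x_i(h_t)-4\sum_{i\ge t+1}\gamma^{i-t}\hat x_i(h_{t-1}).$$

By (4.2), $\sum_t|\rho_t|\le8K\|x\|_V$. This and the definitions of $G$ and $H$ give

$$\|Gx\|_V\le4\|x\|_V,\qquad\|G^*x\|_V\le16K\|x\|_V,\qquad\|Hx\|_V\le2\Lambda\|x\|_V. \tag{4.3}$$

**4.2. One outer iteration.** In this subsection the objective is $\varphi$, so $\lambda(x)=H(x-\mathbf 1)$. Vector error terms are measured in $\|\cdot\|_V$.

For $0\le k\le N-2$, let $F_k$ consist of all positions in blocks $1,\ldots,k+1$, together with the positions where $h_k=1$ in the later blocks. We say that $x\ge0$ is *in state $k$* if the following conditions hold.

(a) $\|\lambda(x)\|_V\le20$, and the entries of $x$ in blocks $t>k$ are at most $20/\Lambda$.

(b) At every position outside $F_k$, the entry of $x$ is zero and that of $\lambda(x)$ is at least $1/2$.

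(c) At every position in $F_k$, the entry of $\Lambda x$ is at least $1/2$ or that of $\lambda(x)$ is at most $-1/2$.

LEMMA 4.2. *Start* (2.1) *at a point $x$ in state $k$, with $\sum_j\alpha_j\le\eta/\Lambda$. Then every iterate with $j\ge1$ satisfies*

$$\mathcal F(u^j)=F_k,\qquad\|\lambda(u^j)\|_V\le21,\qquad u^j=x+O(\eta/\Lambda).$$

*Proof.* Let $\chi$ be the indicator vector of $F_k$, so that $\|\chi\|_V=2$. Consider first the recursion $u^{j+1}=u^j-\alpha_j\chi\lambda(u^j)$ with $u^0=x$. By (4.3),

$$\|\lambda(u^{j+1})-\lambda(u^j)\|_V\le8\Lambda\alpha_j\|\lambda(u^j)\|_V.$$

Hence $\|\lambda(u^j)\|_V\le20e^{8\eta}\le21$, and both $\Lambda(u^j-x)$ and $\lambda(u^j)-\lambda(x)$ are $O(\eta)$.

By (b), the gradient stays positive outside $F_k$. By (c), each variable in $F_k$ either stays positive or increases strictly at every step. The recursion therefore coincides with (2.1), and $\mathcal F(u^j)=F_k$ for $j\ge1$. ■

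For the second stage we need an expansion of the gradient. Let $e^k$ equal $\mathbf 1$ in blocks $t\le k$ and zero in the others. Then $\lambda(e^k)=-f^k$, where

$$f^k_t=\begin{cases}0,&t\le k,\\ \mathbf 1,&t=k+1,\\ \mathbf 1+4h_k,&t\ge k+2,\end{cases}\qquad\|f^k\|_V=5.$$

In particular, $e^0=0$ is in state $0$.

Write an arbitrary vector as $x=e^k+r+v/\Lambda$ with $r=e^k\,\Pi(x-e^k)$. Thus $v_t$ has mean zero for $t\le k$ and equals $\Lambda x_t$ for $t>k$. We have $Hr=r-Gr$, and (4.3) gives

$$\lambda(x)=-f^k+(I-\Pi)v+r-Gr+O(\eta\|v\|_V). \tag{4.4}$$

LEMMA 4.3. *Let $0\le k\le N-3$. Let $w$ and $w'$ minimize $\varphi$ among all vectors vanishing outside $F_k$ and outside $\mathcal F(P(w))$, respectively. Then:*

(i) *the entries of the block $w_{k+1}$ are $1+O(\eta)$, and $P(w)-w$ has entries $O(1/\Lambda)$ and vanishes in blocks $t\le k+2$;*

(ii) *$P(w)$ and $w'$ are in state $k+1$ and have the same support;*

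(iii) *$w'$ minimizes $\varphi$ among the nonnegative vectors vanishing outside $F_k$.*

*Proof.* Put $\pi_j=(\mathbf 1+h_j)/2$ and $f=f^{k+1}$. We treat two indicator vectors $\chi$ together. Both equal $\mathbf 1$ in blocks $t\le k+1$ and $\pi_k$ in block $k+2$. In all later blocks, the first equals $\pi_k$ and the second equals $\pi_k\pi_{k+1}$. The first is the indicator of $F_k$.

Let $x$ minimize $\varphi$ subject to $\chi x=x$, so that $\chi\lambda(x)=0$. Use (4.4) with $k+1$ in place of $k$. Applying $\Pi$ and multiplying by $e^{k+1}$ gives $r=O(\eta\|v\|_V)$. Hence

$$\lambda(x)=-f+v-\Pi v+O(\eta\|v\|_V). \tag{4.5}$$

Multiply (4.5) by $\chi$, and then apply $\Pi$. Since $\chi v=v$, we obtain

$$v=\chi f+\chi\,\Pi v+O(\eta\|v\|_V),\qquad(\mathbf 1-\Pi\chi)\,\Pi v=\Pi(\chi f)+O(\eta\|v\|_V).$$

Let $\psi_t=0$ for $t\le k+1$ and $\psi_t=(1-\bar\chi_t)^{-1}\mathbf 1$ otherwise. The means of $\pi_k$ and $\pi_k\pi_{k+1}$ are $1/2$ and $1/4$, so $\|\psi\|_V\le3$. As $\Pi v$ vanishes in blocks $t\le k+1$, it follows that

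$$v=\chi f+\chi\psi\,\Pi(\chi f)+O(\eta\|v\|_V). \tag{4.6}$$

The explicit terms have norm $O(1)$. For small $\eta$ this implies $\|v\|_V=O(1)$, so $r$ and all the error terms are $O(\eta)$.

For the first indicator, (4.6) gives, up to $O(\eta)$,

$$v_t=0\ \ (t\le k+1),\qquad v_{k+2}=2\pi_k,\qquad v_t=2\pi_k+4\pi_kh_{k+1}\ \ (t\ge k+3).$$

The nonzero entries of the last expression are $6$ and $-2$. This proves (i), and shows that $P(w)$ is the product of $w$ with the second indicator and has exactly that support. The multiplication leaves $r$ unchanged and is bounded in $\|\cdot\|_V$, so (4.5) also holds at $P(w)$.

The point $w'$ is described by (4.6) with the second indicator. Where a variable is zero, (4.5) reduces to $-f-\Pi v+O(\eta)$. We thus obtain the following values, up to $O(\eta)$.

| Point | $v_{k+2}$ | $v_t$, $t\ge k+3$ | $\lambda$ at zeros of block $k+2$ | $\lambda$ at zeros of later blocks |
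|---|---|---|---|---|
| $P(w)$ | $2\pi_k$ | $6\pi_k\pi_{k+1}$ | $-2$ | $-\frac52-4h_{k+1}$ |
| $w'$ | $2\pi_k$ | $\frac{20}3\pi_k\pi_{k+1}$ | $-2$ | $-\frac83-4h_{k+1}$ |

Both points have entries $1+O(\eta)$ in blocks $t\le k+1$. In both cases $\|v\|_V\le11+O(\eta)$, so $\|\lambda\|_V\le16+O(\eta)$ by (4.5). Conditions (a)–(c) for state $k+1$ now follow from the table, which proves (ii).

Finally, the zeros of $w'$ inside $F_k$ lie in blocks $t\ge k+3$ and have $h_{k+1}=-1$. The gradient there is $4/3+O(\eta)>0$, which proves (iii). ■

**4.3. Proof of Theorem 4.1.** Add two nonnegative scalar variables and take the objective

$$\varphi(x)+\tfrac14\xi_1^2+\xi_1+\tfrac\kappa4\xi_2^2+22\sqrt K\,\xi_2.$$

Since $\kappa/2=\tau\Lambda/\eta$, (4.1) shows that the extreme eigenvalues of its Hessian are $1/2$ and $\kappa/2$. In Euclidean coordinates, let $A$ be the square root of this Hessian and choose $b$ to match the linear term. We obtain a problem (1.1) with $NM+2=O(k_0^2)$ unknowns, condition number $\kappa$, and $\tau/\|A\|_2^2=\eta/\Lambda$.

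The solution $(\mathbf 1,0,0)$ is nondegenerate. The added variables have positive gradients and remain zero, so $E=\varphi$ along the iteration.

We show by induction that $x^k$ is in state $k$ for $k\le k_0$. This holds for $k=0$. Suppose that it holds for some $k<k_0$.

In case (i), Lemma 4.2 applies directly. In case (ii), as long as the gradient of $\varphi$ has entries of modulus at most $21$, the quotient (2.2) is at most

$$\frac{441K+1+484K}{484K\,\|A\|_2^2}\le\frac2{\|A\|_2^2}.$$

Since $\tau\ge4$, Lemma 4.2 applies to the first step and then to the first two steps. Thus (2.5) holds at $j=2$, and the stage stops. In both cases it returns a point $u$ with $\mathcal F(u)=F_k$.

Next we check that (2.7) accepts the full step to $P(w)$. In block $k+1$ the entries of $w-u$ are $1+O(\eta)$. Hence, by (4.1),

$$\Delta\equiv\varphi(u)-\varphi(w)=\tfrac12\langle w-u,H(w-u)\rangle\ge\tfrac15\gamma^{k+1},\qquad\langle\lambda(u),w-u\rangle=-2\Delta.$$

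The vector $d=P(w)-w$ is supported in $F_k$ and has entries $O(1/\Lambda)$. The blocks in which it is nonzero have total weight at most $K\gamma^{k+1}$. Therefore

$$\varphi(P(w))-\varphi(w)=\tfrac12\langle d,Hd\rangle=O(\eta\gamma^{k+1}),\qquad\langle\lambda(u),d\rangle=O(\eta\gamma^{k+1}).$$

Since $(1-2\mu)\Delta\ge\gamma^{k+1}/10$, condition (2.7) holds for small $\eta$.

A second subspace step leads to $w'$, because $w'\ge0$ and $\mu\le1/2$. Further steps do not move. By Lemma 4.3(iii), problem (2.8) also returns $w'$. Thus every exact second stage ends in state $k+1$.

In case (iii), $x^k$ is a face minimizer. By (b) and (c), one gradient step of any length then gives the support $F_k$, and again $x^{k+1}=w'$. This completes the induction.

Finally, $E(x^0)=\frac12\sum_{t=1}^N\gamma^t$. By (4.1), condition (a) and $N\ge2k$,

$$E(x^k)\ge\tfrac14\|x^k-\mathbf 1\|^2\ge\tfrac15\sum_{t=k+1}^N\gamma^t\ge\tfrac1{10}\gamma^k\sum_{t=1}^N\gamma^t=\tfrac15\gamma^kE(x^0).$$

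Since $\gamma=1-C\tau/\kappa$, the theorem follows. ■

One projected gradient step of length $1/\|A\|_2^2$ multiplies $E$ by at most $1-1/\kappa$; see, for example, [12]. Combining this with Theorem 4.1 for $\tau=4p$ gives the exact order.

COROLLARY 4.4. *Let every first stage consist of $p$ projected gradient steps of length $1/\|A\|_2^2$, and let the second stage be exact. For $\kappa\ge8Cp$ and $0<\varepsilon\le1/10$, the worst-case number of outer iterations needed to reach $E(x^k)\le\varepsilon E(x^0)$, over all dimensions, is $\Theta((\kappa/p)\log(1/\varepsilon))$.*

Thus the total number of gradient steps has order $\kappa\log(1/\varepsilon)$ for every such $p$, as it does without a second stage. In case (ii) of Theorem 4.1 we may take $\tau=4$, and then the number of exact solves is itself at least of this order.

## 5. A Two-Variable Example.

Without a minimum stage length, the tests (2.5) and (2.6) can make the modulus method stagnate even on a small problem. Take

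$$A=\begin{bmatrix}3&-1\\2&-1\end{bmatrix},\qquad b=\begin{bmatrix}-3\\5\end{bmatrix}.$$

Then $\det B=1$, so the optimal parameter is $\omega=1$, and

$$c=\begin{bmatrix}1\\-2\end{bmatrix},\qquad T=\frac1{17}\begin{bmatrix}-11&10\\10&11\end{bmatrix},\qquad x^*=\begin{bmatrix}1/13\\0\end{bmatrix}.$$

Starting from $x^0=0$, formula (3.1) gives the following iterates for three natural restarts.

| Restart | $y^0$ | $y^1$ | $y^2$ | $y^3$ |
|---|---|---|---|---|
| $y^0=x^0$ | $(0,0)$ | $(-14,-46)/17$ | | |
| (2.4), $\theta=1$ | $(1,-2)$ | $(-5,-14)/17$ | $(-9,-34)/17$ | |
| (2.4), $\theta=0$ | $(0,-2)$ | $(6,-24)/17$ | $(-64,-458)/289$ | $(-10,-448)/289$ |

For every $\eta_1$, each of these stages stops with $u=0$. The second stage has no free variable, so $x^k=0$ for all $k$. With these restarts, full column rank alone therefore does not ensure convergence of the hybrid method [14, Algorithm 4.1]. Theorem 3.1 replaces the monotonicity hypothesis used there by a condition on the number of steps.

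## 6. Concluding Remarks.

The choice of first stage changes the worst-case order of a two-stage NNLS method. Under the step rules of Theorem 4.1, projected gradient stages lead to a dependence on $\kappa$ even when the reduced problems are solved exactly. Restarted modulus stages lead to a dependence on $\sqrt\kappa$, up to a logarithm, provided that they are long enough. The length needed for convergence is $\frac14\sqrt\kappa\ln\kappa+O(\sqrt\kappa)$.

We have not optimized the constant $C$, and the lower bound describes the worst case rather than typical data. It does not cover first stages with several unrestricted long steps, or second stages in which CGLS is stopped early. We leave the worst-case rates of those variants open.

## Appendix A. Proof of Theorem 3.3.

The matrix is built so that the error introduced by the restart travels along a chain of variables and returns at step $p-1$.

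*The problem.* Put $q=p-2$, and in $\mathbf R^p$ let

$$v=\tfrac12(1,\sqrt3,0,\ldots,0)^{\mathrm T},\qquad v'=\tfrac12(\sqrt3,-1,0,\ldots,0)^{\mathrm T}.$$

The reversal matrix of order $q$ is symmetric and orthogonal. Diagonalizing it, we find an orthonormal basis $g_1,\ldots,g_q$ of the last $q$ coordinates and a matrix $D=\mathrm{diag}(1,-1,\pm1,\ldots,\pm1)$ such that $Dg_j=-g_{q+1-j}$. Set $g_{q+1}=-v'$ and define a symmetric orthogonal matrix $R$ by

$$Rv=-v,\qquad Rg_j=-g_{q+2-j}\quad(1\le j\le q+1).$$

Then

$$Rv'=g_1,\qquad RDv=\tfrac12v+\tfrac{\sqrt3}2g_1,\qquad RDg_j=g_{j+1}\quad(1\le j\le q). \tag{A.1}$$

Let $B=\frac1{2s}(I+R)+\frac s2(I-R)$. Its eigenvalues are $1/s$ and $s$, so $\omega=1$, $T=\delta R$ and $(I-B)^2=s^{-1}(s-1)^2B$. For a large number $Z$, put

$$y^*=D(1,Z,\ldots,Z)^{\mathrm T},\qquad x^*=P(y^*),\qquad\lambda^*=P(-y^*),$$

and take $A=B^{1/2}$ and $b=A^{-1}(Bx^*-\lambda^*)$.

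*The starting point.* Let $F=\{i\ge3:D_{ii}=1\}$, and let $x^0$ minimize $l$ among all vectors vanishing outside $F$. Then $e=x^0-x^*$ minimizes $e^{\mathrm T}Be$ subject to $e_1=-1$ and $e_i=0$ for $i\notin F\cup\{1\}$. In particular, $e$ does not depend on $Z$, and $(Be)_1=-e^{\mathrm T}Be<0$. For large $Z$, the point $x^0$ is therefore a face minimizer with support $F$, and only the first entry of $\lambda(x^0)$ is negative.

Write $e=-\frac12v+e'$ with $e'\perp v$. An admissible competitor for $e'$ is

$$\tilde e=\frac{\sqrt3}2\sum_{j=1}^{q+1}\Big(\frac{2j}{q+1}-1\Big)g_j,$$

because it has the required first two entries and its remaining part is fixed by $D$. All coefficients of $(I-R)\tilde e$ in the basis $g_j$ equal $\sqrt3/(q+1)$. Hence $(e')^{\mathrm T}Be'\le s/(q+1)+(q+1)/s$.

Put $\rho=(s-1)/2$. For $\theta=1$ we have $y^0-y^*=(I-B)e=\rho v+(I-B)e'$. For general $\theta$, the first entry of $y^0$ is multiplied by $\theta$. With $\zeta^0=\frac12(\theta,\sqrt3,0,\ldots,0)^{\mathrm T}$, it follows that

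$$\|y^0-y^*-\rho\zeta^0\|_2\le1+(s-1)\Big(\frac1{p-1}+\frac p{s^2}\Big)^{1/2}\le\frac\rho6. \tag{A.2}$$

For the last inequality, the hypotheses give $1000\le p\le\frac s2\ln(s/18)$, whence $s>500$ and $p/s^2<1/300$.

*The iteration.* Let $\tilde y^j$ be the modulus iterates starting from $y^*+\rho\zeta^0$. By (A.2) and the contraction, $\|y^j-\tilde y^j\|_2\le\rho\delta^j/6$. Both sequences stay within a distance of $y^*$ that is independent of $Z$ and $\theta$. For large $Z$, their entries $2,\ldots,p$ thus always have the signs of $D$.

As long as the preceding iterates have nonnegative first entries, $\tilde y^j=y^*+\rho\delta^j\zeta^j$ with $\zeta^j=(RD)^j\zeta^0$. Put $a=(3-\theta)/4$. By (A.1), for $1\le j\le q+1$,

$$\zeta^j=2^{1-j}a\,v+\frac{\sqrt3}4(1+\theta)\,g_j+\frac{\sqrt3}2\,a\sum_{i=1}^{j-1}2^{i+1-j}g_i.$$

The first entry of $\zeta^j$ is nonnegative for $j\le q$, so the formula for $\tilde y^j$ is valid up to $j=q+1=p-1$. Since $\rho\delta^p\ge9$,

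$$\tilde y_1^{p-1}=1+\rho\delta^{p-1}\Big(2^{-q-1}a-\frac38(1+\theta)\Big)\le1-\frac{\rho\delta^{p-1}}3<0.$$

Let $d=\tilde y^{p-1}-y^*$ and $d'=|\tilde y^{p-1}|-|y^*|$. Then $v^{\mathrm T}d'=-v^{\mathrm T}d-1$ and $g_1^{\mathrm T}d'=-g_q^{\mathrm T}d$. The first column of $R$ is $-\frac12v+\frac{\sqrt3}2g_1$, and $\tilde y^p=y^*+\delta Rd'$. Therefore

$$\tilde y_1^p=1+\frac\delta2+\rho\delta^pa\Big(2^{-q-1}-\frac34\Big)\le\frac32-\frac{\rho\delta^p}3.$$

For $j=p-1$ and $j=p$ we conclude that $y_1^j\le\frac32-\rho\delta^j/6\le0$, and hence $\mathcal F(u^j)=F$. An exact second stage returns $x^0$, which differs from $x^*$ in its first entry. ■
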